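# Collapse and Freezing of the Barzilai–Borwein Diagonal Matrix in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai–Borwein diagonal quasi-Newton (BB-DQN) method uses one diagonal matrix as a model of the aggregated Hessian of several objectives. We determine what becomes of this matrix and how it affects the asymptotic rate. The matrix either collapses to a scalar matrix or freezes at a nonscalar limit. For one objective and exact line search, the limit obeys a square-root law: it cannot reduce the condition number $\kappa_H$ of the Hessian below $\sqrt{2\kappa_H}-1/2$, and this bound is attained up to an additive constant. For strongly convex problems with condition number $\kappa$ and Wolfe line search, the worst asymptotic factor is $1-\Theta(\kappa^{-1})$ with one objective. With two objectives the square-root law fails, and the worst factor becomes $1-\Theta(\kappa^{-2})$, already for quadratics in four variables. A frozen diagonal can therefore make the method slower than multiobjective steepest descent by a factor of order $\kappa$.

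**Keywords:** multiobjective optimization; Barzilai–Borwein method; diagonal Hessian approximation; Wolfe line search; asymptotic convergence rate

## 1. Introduction

We study a diagonal quasi-Newton method for the problem

$$
\min_{x\in\mathbb R^n} f(x)=(f_1(x),\dots,f_m(x))^\top, \tag{MOP}
$$

whose components are continuously differentiable.

Fliege and Svaiter [7] extended steepest descent to (MOP), and Ansary and Panda [1] introduced a variable metric shared by all objectives. Chen et al. [3] showed that imbalance among the objectives forces short steps, and used the Barzilai–Borwein (BB) rule [2] to counter it. For one objective, Park et al. [12] fitted a diagonal matrix to the secant pair $(s,y)$ and clipped its entries to the interval

$$
\left[\frac{s^\top y}{\|s\|^2},\ \frac{\|y\|^2}{s^\top y}\right].
$$

Liu et al. [10] applied this update to the aggregated secant pair of (MOP) and added a Wolfe line search, obtaining the BB-DQN method. They proved R-linear convergence on strongly convex problems. With the constants in their Remark 4, the factor is $1-c\kappa^{-4}$.

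The asymptotics of the scalar BB method have recently been studied in detail. Yang and Yuan [14] found its sharp worst-case rate, and Li et al. [8] showed that superlinear convergence fails on an open set of quadratics when $n\ge4$. For the diagonal update, the closest work is that of Li and Yuan [9, Proposition 3.4]. For a diagonal Hessian, they showed that one unclipped update changes the metric by $O(\|s\|^2)$ and that the BB interval is too narrow to contain all the Hessian entries. Two matters remain unsettled:

- (i) The one-step estimates identify neither the limiting behavior of the matrix nor the amount of preconditioning it can retain along a run.
- (ii) The rate in [10] has no matching lower bound, and it does not distinguish one objective from several.

This leads to the following question.

*What does the shared diagonal matrix converge to, and how much can its limit help or hurt?*

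Our answer has three parts.

- **Collapse or freezing.** Either the differences between the diagonal entries tend to zero, or the matrix converges to a nonscalar limit whose spectrum asymptotically lies in every clipping interval. Convexity is not needed (Theorem 4.2).
- **One objective.** A frozen matrix imposes a sharp lower bound on the convergence factor (Theorem 4.4), which yields the square-root law (Corollary 4.5). On the other hand, the factor is always at most $1-c\kappa^{-1}$ (Theorem 4.3).
- **Several objectives.** The factor is at most $1-c\kappa^{-2}$, and this order is attained by two quadratics, with steps arbitrarily close to exact line search (Theorem 4.7). The square-root law also fails (Example 5.2).

Sect. 2 fixes notation and Sect. 3 recalls the method. Sect. 4 contains the analysis, and Sect. 5 gives explicit runs. The last section lists what remains open.

## 2. Preliminaries

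We write $\Delta_m$ for the unit simplex, $e_j$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm, and $\|z\|_B^2=z^\top Bz$. For a matrix with positive eigenvalues, $\operatorname{cond}$ is the ratio of the largest to the smallest. Let $\mathcal D(x,d)=\max_i\nabla f_i(x)^\top d$.

**Definition 2.1** ([7]). A point $x$ is *Pareto critical* if $\mathcal D(x,d)\ge0$ for all $d$. Equivalently, some convex combination of the gradients vanishes at $x$.

For strongly convex objectives, Pareto critical points are Pareto optimal [6, Theorem 3.1].

**Definition 2.2.** If $x_k\to x^*$, its *asymptotic factor* is $R=\limsup_k\|x_k-x^*\|^{1/k}$.

**Lemma 2.3** (Kantorovich's inequality). *If $A$ is symmetric with spectrum in $[a,b]\subset(0,\infty)$, then*

$$
\|z\|^2\|Az\|^2\le\frac{(a+b)^2}{4ab}(z^\top Az)^2\qquad\text{for all }z.
$$

## 3. The BB-DQN Method for Multiobjective Optimization Problems

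We state the method of [10] with stopping tolerance zero, and give the updated matrix the index $k+1$.

**Algorithm 1 (BB-DQN).** Choose $c_0\in(0,1]$, $c_1,c_2,\mu>0$, $0<\sigma_1<\sigma_2<1$, a point $x_0$, and $B_0=\operatorname{Diag}(b^0)\succ0$. For $k=0,1,\dots$:

1. Let $\lambda^k$ minimize $\|\sum_i\lambda_i\nabla f_i(x_k)\|_{B_k^{-1}}$ over $\Delta_m$. Put $g_k=\sum_i\lambda_i^k\nabla f_i(x_k)$ and $d_k=-B_k^{-1}g_k$. Stop if $d_k=0$.
2. Choose $t_k>0$ so that $x_{k+1}=x_k+t_kd_k$ satisfies the Wolfe conditions [11]
$$
f_i(x_{k+1})\le f_i(x_k)+\sigma_1t_k\mathcal D(x_k,d_k)\ \ \forall i,\qquad
\mathcal D(x_{k+1},d_k)\ge\sigma_2\mathcal D(x_k,d_k). \tag{1}
$$
3. Put $s_k=t_kd_k$, $y_k^i=\nabla f_i(x_{k+1})-\nabla f_i(x_k)$, $y_k=\sum_i\lambda_i^ky_k^i$ and $\omega_k=\min\{c_0,c_1\|d_k\|^{c_2}\}$. If $s_k^\top y_k>0$, put
$$
\beta_k^-=\frac{s_k^\top y_k}{\|s_k\|^2},\qquad \beta_k^+=\frac{\|y_k\|^2}{s_k^\top y_k}.
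$$
4. Let $I_k=[\alpha_k^-,\alpha_k^+]$ be $[\beta_k^-,\beta_k^+]\cap[\omega_k,\omega_k^{-1}]$ if this set is defined and nonempty, and $[\omega_k,\omega_k^{-1}]$ otherwise.
5. With $P_k$ the projection onto $I_k$, set
$$
b_j^{k+1}=P_k\!\left(\frac{s_{k,j}y_{k,j}+\mu b_j^k}{s_{k,j}^2+\mu}\right),\qquad B_{k+1}=\operatorname{Diag}(b^{k+1}).
$$

A *run* is an infinite sequence generated in this way. A step is *exact* if $\mathcal D(x_{k+1},d_k)=0$.

The optimality conditions in Step 1 give $\mathcal D(x_k,d_k)=g_k^\top d_k=-\|d_k\|_{B_k}^2$. Hence (1) implies

$$
\sigma_1t_k\|d_k\|_{B_k}^2\le f_i(x_k)-f_i(x_{k+1})\ \ \forall i,\qquad
(1-\sigma_2)\|d_k\|_{B_k}^2\le\max_i d_k^\top y_k^i. \tag{2}
$$

The argument of $P_k$ in Step 5 differs from $b_j^k$ by $s_{k,j}(y_{k,j}-b_j^ks_{k,j})/(s_{k,j}^2+\mu)$. Since $P_k$ is nonexpansive,

$$
|b_j^{k+1}-P_k(b_j^k)|\le\eta_k:=\frac{\|s_k\|\,\|y_k-B_ks_k\|}{\mu}. \tag{3}
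$$

This is the amplitude effect noted in [9].

## 4. Limits of the Diagonal Matrix and Sharp Convergence Rates

### 4.1. Collapse or freezing

We work under either of two assumptions. The first is the nonconvex setting of [10], with bounded step sizes added.

**Assumption 1.** The level set $\{x:f_i(x)\le f_i(x_0)\ \forall i\}$ is bounded, and the gradients are Lipschitz on it. The entries $b_j^k$ lie in a compact subset of $(0,\infty)$, and $\sup_kt_k<\infty$.

**Assumption 2.** Each $f_i$ is $C^2$, and $UI\preceq\nabla^2f_i\preceq VI$ on $\mathbb R^n$ with $U>0$. We put $\kappa=V/U$.

**Proposition 4.1.** *Under either assumption, $\sum_k\eta_k<\infty$. Under Assumption 2, moreover, $g_k\to0$, and $I_k=[\beta_k^-,\beta_k^+]\subset[U,V]$ for all large $k$.*

*Proof.* In both cases (2) gives $\sum_kt_k\|d_k\|_{B_k}^2<\infty$, and $\|y_k\|=O(\|s_k\|)$. Under Assumption 1 it follows that $\sum_k\|s_k\|^2<\infty$ and $\eta_k=O(\|s_k\|^2)$.

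Under Assumption 2, $y_k=\bar H_ks_k$ for an averaged Hessian $UI\preceq\bar H_k\preceq VI$. Thus $[\beta_k^-,\beta_k^+]\subset[U,V]$. Put $\underline\omega=\min\{U,1/V\}$. The second case of Step 4 can occur only if $\omega_k>\underline\omega$, so $I_k\subset[\underline\omega,1/\underline\omega]$ for every $k$.

The function $\sum_i\lambda_i^kf_i$ is $U$-strongly convex and decreases from $x_k$ to $x_{k+1}$. Therefore

$$
\tfrac U2\|s_k\|^2\le t_k\|d_k\|_{B_k}^2, \tag{4}
$$

and again $\sum_k\eta_k<\infty$. Since $d_k^\top y_k^i\le Vt_k\|d_k\|^2$, (2) also gives

$$
t_k\ge(1-\sigma_2)\min_jb_j^k/V. \tag{5}
$$

Hence $d_k$, $g_k$ and $\omega_k$ tend to zero, which proves the remaining claims. ∎

Let $\underline b_k$ and $\overline b_k$ be the smallest and largest diagonal entries of $B_k$.

**Theorem 4.2.** *If $\sum_k\eta_k<\infty$, exactly one of the following holds.*

- *(i) Collapse: $\overline b_k-\underline b_k\to0$.*
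- *(ii) Freezing: $\sum_k\|B_{k+1}-B_k\|<\infty$, and the extreme diagonal entries $\underline b,\overline b$ of the limit $B_\infty$ satisfy*
$$
\limsup_k\alpha_k^-\le\underline b<\overline b\le\liminf_k\alpha_k^+. \tag{6}
$$

*Proof.* Put $w_k=\overline b_k-\underline b_k$ and $\ell_k=P_k(\overline b_k)-P_k(\underline b_k)$. Then $\ell_k$ is the length of $[\underline b_k,\overline b_k]\cap I_k$, so $\ell_k\le w_k$. Because all entries undergo the same monotone projection, (3) gives $w_{k+1}\le\ell_k+2\eta_k$. Consequently $w_k$ converges and $\sum_k(w_k-\ell_k)<\infty$.

Suppose that $\lim w_k>0$. Then $\ell_k>0$ for large $k$, and for those $k$,

$$
w_k-\ell_k=(\alpha_k^--\underline b_k)_++(\overline b_k-\alpha_k^+)_+\ge\max_j|P_k(b_j^k)-b_j^k|.
$$

The left side is summable. Together with (3), this proves (ii). ∎

**Remark 1.** In case (i), the method is asymptotically scalar. By (3), its scale follows, up to summable errors, the adaptive truncated cyclic rule of Dai et al. [5], which projects the previous value onto the new BB interval. By (6), collapse must occur whenever the intervals $I_k$ become arbitrarily short.

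Under Assumption 2, we may define

$$
r=\lim_k\operatorname{cond}(B_k),\qquad
\Gamma=\limsup_k\ \max_i\frac{s_k^\top y_k^i}{s_k^\top y_k}.
$$

Both numbers lie in $[1,\kappa]$. The run is frozen exactly when $r>1$. The number $\Gamma$ measures the imbalance of the objectives along the run, and $\Gamma=1$ when $m=1$. The next theorem shows that a loss relative to steepest descent requires both numbers to be large.

**Theorem 4.3.** *Under Assumption 2, every run converges to a Pareto optimal point, and*

$$
R^2\le1-\frac{2\sigma_1(1-\sigma_2)}{\kappa\,\min\{r,\Gamma\}}. \tag{7}
$$

*In particular, $R\le1-\sigma_1(1-\sigma_2)/\kappa$ if $m=1$, and $R\le1-\sigma_1(1-\sigma_2)/\kappa^2$ for every $m$.*

*Proof.* From (5) and $\|d_k\|_{B_k}^2\ge\|g_k\|^2/\overline b_k$ we obtain

$$
t_k\|d_k\|_{B_k}^2\ge\frac{1-\sigma_2-o(1)}{Vr}\|g_k\|^2. \tag{8}
$$

If the run is frozen, (6) gives $\beta_k^-\le\underline b_k+o(1)$. Then (2) yields

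$$
(1-\sigma_2)\|d_k\|_{B_k}^2\le(\Gamma+o(1))\,t_k\beta_k^-\|d_k\|^2\le(\Gamma+o(1))\,t_k\|d_k\|_{B_k}^2.
$$

Since $\overline b_k\le V$ eventually, (8) holds with $\Gamma$ in place of $r$. If the run collapses, then $r=1\le\Gamma$. So in both cases (8) holds with $\min\{r,\Gamma\}$.

We use the merit function $\phi(x)=\sup_z\min_i(f_i(x)-f_i(z))\ge0$ of Tanabe et al. [13]. Strong convexity of $\sum_i\lambda_i^kf_i$ and (2) give

$$
\phi(x_k)\le\frac{\|g_k\|^2}{2U},\qquad
\phi(x_{k+1})\le\phi(x_k)-\sigma_1t_k\|d_k\|_{B_k}^2.
$$

Thus $\limsup\phi(x_{k+1})/\phi(x_k)$ is at most the right side of (7). By (4), $\|s_k\|^2\le2\phi(x_k)/(\sigma_1U)$. Summing the steps proves convergence and (7). The limit is Pareto critical because $g_k\to0$, and hence it is Pareto optimal. ∎

The argument based on (8) also applies with $B_k\equiv I$. It gives the familiar factor $1-\sigma_1(1-\sigma_2)/\kappa$ for steepest descent with the line search (1), for any $m$.

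### 4.2. One objective: a square-root law

A frozen matrix needs wide BB intervals at all late iterations. With one objective, this is incompatible with fast convergence.

**Theorem 4.4.** *Let $m=1$, let Assumption 2 hold, and consider a frozen run. Put $q=\sqrt{1-1/r}$. Then*

$$
\frac{1+R}{1-R}\ge(1+q)^2. \tag{9}
$$

*If the steps are exact for all large $k$, then*

$$
\frac{1+R}{1-R}\ge r+(r+1)q. \tag{10}
$$

In particular, R-superlinear convergence forces collapse. Example 5.1 shows that both bounds are attained for every $r>1$.

*Proof.* Put $D=B_\infty/\underline b=\operatorname{Diag}(b_j)$, so that $b_j\in[1,r]$, and put $v_k=D^{-1}g_k$. Then $y_k=D(v_{k+1}-v_k)$, and $s_k$ is a positive multiple of $-v_k+o(\|v_k\|)$. Since $f$ decreases, $\|g_{k+1}\|^2\le\kappa\|g_k\|^2$, so $\|v_{k+1}\|=O(\|v_k\|)$.

By (6), $\|s_k\|^2\|y_k\|^2/(s_k^\top y_k)^2=\beta_k^+/\beta_k^-\ge r-o(1)$. Hence

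$$
\sqrt r\,v_k^\top D(v_k-v_{k+1})\le\|v_k\|\,\|D(v_k-v_{k+1})\|+o(\|v_k\|^2). \tag{11}
$$

We average this inequality over a tail of the run. Fix $\gamma\in(R,1)$ and put $K=(1+\gamma)/(1-\gamma)$. Since $\|v_k\|=O(\|x_k-x^*\|)$, the sum $Z_N=\sum_{k\ge N}\gamma^{-2k}\|v_k\|^2$ is finite. Define

$$
X_j=\frac1{Z_N}\sum_{k\ge N}\gamma^{-2k}v_{k,j}^2,\qquad
C_j=\frac1{Z_N}\sum_{k\ge N}\gamma^{-2k}v_{k,j}v_{k+1,j}.
$$

Shifting the index shows that $Z_N^{-1}\sum_{k\ge N}\gamma^{-2k}v_{k+1,j}^2\le\gamma^2X_j$. Thus $|C_j|\le\gamma X_j$, and $\sum_jX_j=1$. Let $N\to\infty$ along a subsequence on which all these numbers converge, and keep the same names for their limits.

Summing (11) with weights $\gamma^{-2k}/Z_N$ and applying the Cauchy–Schwarz inequality gives, in the limit,

$$
r\Big(\sum_jb_j(X_j-C_j)\Big)^2\le\Big(\sum_jX_j\Big)\sum_jb_j^2\big((1+\gamma^2)X_j-2C_j\big).
$$

Set $X_j^\pm=(X_j\pm C_j/\gamma)/2\ge0$. After division by $(1-\gamma)^2$, this becomes

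$$
r\Big(\sum_jb_j(X_j^++KX_j^-)\Big)^2\le EF, \tag{12}
$$

where $E=\sum_j(X_j^++X_j^-)$ and $F=\sum_jb_j^2(X_j^++K^2X_j^-)$.

Apply Lemma 2.3 to the diagonal matrix with entries $b_j,Kb_j\in[1,rK]$ and the vector with entries $(X_j^\pm)^{1/2}$. With (12), it gives $r\le(1+rK)^2/(4rK)$, that is, $rK-2r\sqrt K+1\ge0$. The roots in $\sqrt K$ are $1\pm q$, and $K>1$. Hence $K\ge(1+q)^2$, and letting $\gamma\downarrow R$ proves (9).

For exact steps, $v_k^\top Dv_{k+1}=o(\|v_k\|^2)$, so $\sum_jb_jC_j=0$. Since (12) is homogeneous, we may rescale so that

$$
\sum_jb_jX_j^+=\sum_jb_jX_j^-=1.
$$

Put $A=1+1/r$ and $W=1+rK^2$. For $b\in[1,r]$,

$$
\frac1{Ab}+\frac bW\le\frac1A+\frac1W,\qquad
\frac1{Ab}+\frac{K^2b}W\le\frac1{Ar}+\frac{K^2r}W.
$$

Indeed, the left sides are convex in $b$, and the endpoint checks reduce to $r+1\le W\le K^2(r+1)$. Take $b=b_j$, multiply by $b_jX_j^+$ and $b_jX_j^-$ respectively, and sum. The result is $E/A+F/W\le2$, so $EF\le AW$.

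Now (12) gives $r(1+K)^2\le AW$, or

$$
rK^2-2r^2K+1+r-r^2\ge0.
$$

The roots are $r\pm(r+1)q$. The smaller root is below $1$, because $q\ge q^2>(r-1)/(r+1)$. Thus $K\ge r+(r+1)q$, and letting $\gamma\downarrow R$ proves (10). ∎

**Corollary 4.5** (square-root law). *Let $m=1$, let Assumption 2 hold, and suppose that the steps are eventually exact. Put $H=\nabla^2f(x^*)$ and $\kappa_H=\operatorname{cond}(H)$. For every $B_0$ and every run,*

$$
\lim_k\operatorname{cond}(B_k^{-1}H)\ge\sqrt{2\kappa_H}-\tfrac12.
$$

*Proof.* Under collapse the limit is $\kappa_H$, and the claim follows from $\kappa_H\ge1$.

Under freezing, let $\nu_1\le\nu_n$ be the extreme eigenvalues of $B_\infty^{-1}H$, and put $\hat\kappa=\nu_n/\nu_1$. The trial step $2/(\nu_1+\nu_n)$ contracts $\|x_k-x^*\|_H$ by a factor at most $(\hat\kappa-1)/(\hat\kappa+1)+o(1)$. The exact step gives no larger value of $f$, and $f(x)-f(x^*)=(\frac12+o(1))\|x-x^*\|_H^2$. Hence $R\le(\hat\kappa-1)/(\hat\kappa+1)$.

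By (10) and $q\ge q^2$, we have $\hat\kappa\ge2r-1$. Therefore $\kappa_H\le r\hat\kappa\le\hat\kappa(\hat\kappa+1)/2$, which implies the claim. ∎

**Remark 2.** The interval-width estimate of [9] gives $r\le(\kappa_H+1)^2/(4\kappa_H)$. This only implies $\hat\kappa\ge4\kappa_H^2/(\kappa_H+1)^2$, a bound that stays below $4$. The growth in Corollary 4.5 comes from the interaction of successive steps.

### 4.3. Two objectives: the quadratic loss

With two objectives, $y_k$ has a component along the gradients whose effect on $d_{k+1}$ is absorbed by a change of the multiplier. This component still enlarges $\beta_k^+$, so it can protect the matrix from clipping.

Let $H_1,H_2\succ0$, let $\lambda^*\in\Delta_2$ have positive entries, and put $H=\lambda_1^*H_1+\lambda_2^*H_2$. Consider

$$
f_1(x)=\lambda_2^*e_n^\top x+\tfrac12x^\top H_1x,\qquad
f_2(x)=-\lambda_1^*e_n^\top x+\tfrac12x^\top H_2x. \tag{13}
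$$

Write $a=a(x)=\nabla f_1(x)-\nabla f_2(x)=e_n+(H_1-H_2)x$, and define

$$
Q(x,B)=B^{-1}-\frac{B^{-1}aa^\top B^{-1}}{a^\top B^{-1}a},\qquad
\tau_k=\frac{t_k\max_id_k^\top H_id_k}{\|d_k\|_{B_k}^2}.
$$

**Lemma 4.6.** *For (13), as long as $(x_k,B_k)$ stays sufficiently near $(0,B_0)$,*

$$
d_k=-Q(x_k,B_k)Hx_k,\qquad y_k=H^ks_k,\qquad
d_{k+1}=Q(x_{k+1},B_{k+1})(B_k-t_kH^k)d_k,
$$

*where $H^k=H+O(\|x_k\|)$. Also $e_n^\top d_k=O(\|x_k\|\,\|d_k\|)$. The conditions (1) are equivalent to $1-\sigma_2\le\tau_k\le2(1-\sigma_1)$, and the exact step has $\tau_k=1$.*

*Proof.* For $\lambda=\lambda^*+\vartheta(1,-1)$, the aggregated gradient is $Hx+\vartheta a(x)$. Its $B^{-1}$-norm is minimized at some $\vartheta=O(\|x\|)$, which is feasible for small $x$. This gives the formula for $d_k$, the identity $a(x_k)^\top d_k=0$, and the estimate for $H^k=\sum_i\lambda_i^kH_i$.

Next, $g_k+y_k=Hx_{k+1}+\vartheta_ka(x_{k+1})$ and $Q(x,B)a(x)=0$. Thus $d_{k+1}=-Q(x_{k+1},B_{k+1})(g_k+y_k)$, which is the stated recursion.

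The identity $a(x_k)^\top d_k=0$ bounds $e_n^\top d_k$. It also shows that both directional derivatives equal $-\|d_k\|_{B_k}^2$. Expanding the quadratics along $d_k$ gives the claims about $\tau_k$. ∎

As in Dai's counterexample for BFGS [4], we prescribe admissible step sizes along a cycle. Here each cycle consists of one long step followed by many short ones.

**Theorem 4.7.** *Fix the parameters of Algorithm 1 and a nonempty open interval $\mathcal T\subset(1-\sigma_2,\,2-2\sigma_1)$. There are constants $C,\kappa_0$, depending only on $\mathcal T$, with the following property. For every $\kappa\ge\kappa_0$ there are two quadratics on $\mathbb R^4$ satisfying Assumption 2 with $V/U=\kappa$, a diagonal $B_0\succ0$, and a nonempty open set of starting points, each of which admits a frozen run with*

$$
\tau_k\in\mathcal T\quad\text{for all }k,\qquad R\ge1-\frac C{\kappa^2}.
$$

When $\sigma_1<1/2$, the interval $\mathcal T$ may be an arbitrarily small neighborhood of $1$.

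*Proof.* **Step 1: the problem and its linear model.** Put $\Lambda=\kappa/32$ and $u=e_3-e_2$. In (13), take

$$
H=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&\sqrt{3\Lambda}\\0&0&\sqrt{3\Lambda}&6\Lambda\end{pmatrix},\qquad
H_1=H+\Lambda uu^\top,\qquad H_2=H-\tfrac1{14}uu^\top,
$$

with $\lambda^*=(1,14\Lambda)/(1+14\Lambda)$ and $B_0=\operatorname{Diag}(\Lambda,6,2,2)$. The lower block of $H$ has determinant $3\Lambda$ and trace $6\Lambda+1$. For $\Lambda\ge1$, the spectrum of $H$ therefore lies in $[3/7,\,6\Lambda+1]$, and those of $H_1,H_2$ lie in $[2/7,\,8\Lambda+1]$. Assumption 2 holds with $U=2/7$ and $V=64\Lambda/7$.

Evaluate the coefficients in Lemma 4.6 at $(0,B_0)$. The direction is then $(z,0)$ with $z\in\mathbb R^3$, and a step of size $t$ maps $z$ to $(I-tM)z$, where

$$
M=\operatorname{Diag}(1/\Lambda,\ 1/6,\ 1/2).
$$

In this model,

$$
\tau(t,z)=t\,\frac{\|z\|^2+\Lambda(z_3-z_2)^2}{\Lambda z_1^2+6z_2^2+2z_3^2},\qquad
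\beta^-=1,\qquad \beta^+=1+\frac{3\Lambda z_3^2}{\|z\|^2}.
$$

Call $(t,z)$ *admissible* if $\tau(t,z)\in\mathcal T$ and $z_3^2>\frac25\|z\|^2$. The second condition puts the spectrum of $B_0$ strictly inside $(\beta^-,\beta^+)$. Admissibility is an open condition. It is unchanged when $z$ is scaled or multiplied by $\Sigma=\operatorname{Diag}(1,-1,-1)$.

**Step 2: the short steps.** Fix $\tau^*\in\mathcal T\subset(0,2)$, and set

$$
\nu=\frac{36}{\tau^*}-8>0,\qquad p=(\sqrt{\nu/\Lambda},1,1)^\top,\qquad
\psi(S)=\frac{(e^{S/2}-e^{S/6})^2}{\nu+6e^{S/3}+2e^S}.
$$

In Steps 2 and 3, implied constants are independent of $\Lambda$. The function $\psi$ is bounded on $[0,\infty)$, and $\psi(S)\ge c\min\{S^2,1\}$ there for some $c>0$. Starting from $S_0=0$, use the intermediate value theorem to choose $h_j>0$ with

$$
S_j=S_{j-1}+h_j,\qquad \Lambda h_j\psi(S_j)=\tau^*.
$$

The lower bound on $\psi$ gives $h_j=O(\Lambda^{-1/3})$ uniformly in $j$, and its boundedness gives $S_j\to\infty$. Let $J$ be the first index with $S_J\ge6\ln2$. Then $S_J\to6\ln2$ as $\Lambda\to\infty$. Since $h_j=O(1/\Lambda)$ whenever $S_j\ge1$, there is $c'>0$ with

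$$
J\ge c'\Lambda. \tag{14}
$$

For $\theta$ near $1$ and $0\le j\le J$, define

$$
\Pi_j=\prod_{i=1}^j(I-\theta h_iM),\qquad p^j=\Pi_j^{-1}p.
$$

The step $\theta h_j$ maps $p^j$ to $p^{j-1}$. Put $\epsilon=|\theta-1|+\Lambda^{-1/3}$. Taking logarithms gives, uniformly in $j$,

$$
\Lambda(p_1^j)^2=\nu(1+O(\epsilon)),\qquad
p_2^j=e^{(1+O(\epsilon))S_j/6},\qquad
p_3^j=e^{(1+O(\epsilon))S_j/2}.
$$

The last two entries differ from $e^{S_j/6}$ and $e^{S_j/2}$ by $O(\epsilon S_j)$. Since $e^{S/2}-e^{S/6}\ge S/3$, it follows that $p_3^j-p_2^j=(1+O(\epsilon))(e^{S_j/2}-e^{S_j/6})$. Hence

$$
\tau(\theta h_j,p^j)=(1+O(\epsilon))\Lambda h_j\psi(S_j)+O(h_j)=\tau^*+O(\epsilon).
$$

Also $p_3^j\ge p_2^j\ge1$, so $(p_3^j)^2/\|p^j\|^2\ge\frac12-O(1/\Lambda)$. Finally,

$$
\tau(T,p)=\frac{T(2+\nu/\Lambda)}{\nu+8}\to\tau^*\qquad(T\to18,\ \Lambda\to\infty).
$$

We can therefore fix a closed square $\Omega$ centered at $(1,18)$, of half-width at most $1/10$, such that for all large $\Lambda$ and all $(\theta,T)\in\Omega$, the pairs $(T,p)$ and $(\theta h_j,p^j)$, $1\le j\le J$, are admissible.

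**Step 3: closing the cycle.** A cycle uses the step sizes $T,\theta h_J,\dots,\theta h_1$, in this order. Its matrix is

$$
\Pi_J(I-TM)=\operatorname{Diag}(\pi_1,-\pi_2,-\pi_3),\qquad \pi_i>0.
$$

For large $\Lambda$ we have $\theta S_J<5$, so

$$
1-24/\Lambda\le\pi_1\le1-17/\Lambda. \tag{15}
$$

As $\Lambda\to\infty$, the continuous map $G_\Lambda(\theta,T)=(\ln(\pi_2/\pi_1),\ln(\pi_3/\pi_1))$ converges uniformly on $\Omega$ to

$$
G(\theta,T)=\big(\ln(T/6-1)-\theta\ln2,\ \ \ln(T/2-1)-3\theta\ln2\big).
$$

We have $G(1,18)=0$. The partial derivatives there, $-(\ln2)(1,3)$ and $(1/12,1/16)$, are linearly independent. By stability of the Brouwer degree, $G_\Lambda(\Omega)$ contains a neighborhood of $0$ for all large $\Lambda$. Fix such a $\Lambda$.

Choose $\delta>0$ so small that every $z=(p_1,z_2,z_3)$ with $|z_2-1|,|z_3-1|\le\delta$ has two properties. First, $(T,z)$ is admissible whenever $(\theta,T)\in\Omega$. Second, some $(\theta,T)\in\Omega$ solves

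$$
G_\Lambda(\theta,T)=(-\ln z_2,-\ln z_3).
$$

The corresponding cycle maps $z$ to $\pi_1\Sigma p$. Its intermediate directions are $\pi_1\Sigma p^j$, so all its steps are admissible.

Let $\mathcal N$ consist of the nonzero multiples of these vectors $z$ and of their images $\Sigma z$. From every point of $\mathcal N$, we have found an admissible cycle that ends on a multiple of $p$ or $\Sigma p$. These endpoints are interior to $\mathcal N$.

**Step 4: the actual iteration.** Constants may now depend on the fixed problem and the algorithm parameters. Let $\bar d_k$ be the first three components of $d_k$. When a cycle starts with $\bar d_k\in\mathcal N$, use the step sizes supplied for $\bar d_k$ by Step 3.

The model cycles starting from unit vectors in $\mathcal N$ form a compact family, and each has $J+1$ steps. By Lemma 4.6, the actual recursion for $d_k$ is linear, with coefficients that tend to those of the model as $(x,B)\to(0,B_0)$. The safeguard $\omega_k$ also tends to zero in this limit. Hence there is a neighborhood $\mathcal U$ of $(0,B_0)$ such that, as long as the iteration remains in $\mathcal U$:

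- (a) $\tau_k\in\mathcal T$, and the diagonal entries of $B_k$ belong to $I_k$;
- (b) within a cycle, $\|d_k\|$ is at most a constant times its value at the start of the cycle;
- (c) every completed cycle returns $\bar d_k$ to $\mathcal N$ and, by (15), multiplies its first component by a factor in $[1-25/\Lambda,\,1-16/\Lambda]$.

On $\mathcal N$, the norm is comparable to the absolute value of the first component. So (b) and (c) give $\sum_k\|d_k\|=O(\|d_0\|)$ up to the first exit from $\mathcal U$. By (a) and (3), $\|B_{k+1}-B_k\|=O(\|d_k\|^2)$. The total movement of $(x_k,B_k)$, including a possible exit step, is thus $O(\|d_0\|)=O(\|x_0\|)$. If $x_0$ is small enough and $\bar d_0\in\mathcal N$, no exit occurs. The resulting run satisfies (1) and is frozen, with $B_\infty$ close to $B_0$.

For $x_0=-\varepsilon H^{-1}B_0(p,0)$, Lemma 4.6 gives $\bar d_0=\varepsilon p+O(\varepsilon^2)$. For small $\varepsilon>0$ this vector is interior to $\mathcal N$, so an open set of starting points qualifies.

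Finally, every cycle begins with a step $T\ge17$. By (c) and (14),

$$
R\ge\limsup_k\|s_k\|^{1/k}\ge(1-25/\Lambda)^{1/(J+1)}\ge1-C/\kappa^2,
$$

where $C$ depends only on $c'$. ∎

**Remark 3.** In this construction, $H$ restricted to the subspace orthogonal to the gradients at the origin is the identity. The matrix $B_k$ overestimates one curvature in this subspace by a factor of order $\kappa$, and the update never corrects it.

## 5. Explicit Examples

We use the line search parameters $\sigma_1=0.01$ and $\sigma_2=0.9$ of [10]. The other parameters are arbitrary.

**Example 5.1** (sharpness for one objective). Let $r,K>1$ and $\zeta>0$ satisfy

$$
r(1+K\zeta)^2=(1+\zeta/r)(1+rK^2\zeta). \tag{16}
$$

Take $f(x)=\frac12x^\top Hx$ with

$$
H=\operatorname{Diag}(1,rK),\qquad \beta=\frac{1+K\zeta}{1+\zeta/r},\qquad
B_0=\beta\operatorname{Diag}(1,r),\qquad t_k=\frac{2\beta}{1+K}.
$$

Choose $x_0\ne0$ with $d_0$ parallel to $(1,\sqrt{\zeta/r})$, small enough that the safeguard is inactive.

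For a direction parallel to $(1,\pm\sqrt{\zeta/r})$, equation (16) gives $I_k=[\beta,r\beta]$. The two unclipped entries lie in $[1,\beta]$ and $[r\beta,rK]$, so clipping returns $B_0$. Moreover,

$$
I-t_kB_0^{-1}H=\frac{K-1}{K+1}\operatorname{Diag}(1,-1).
$$

By induction, $B_k\equiv B_0$ and $(1+R)/(1-R)=K$. The ratio of $t_k$ to the exact step is

$$
\tau=\frac{2(1+K\zeta)}{(1+K)(1+\zeta)},
$$

and (1) holds if $0.1\le\tau\le1.98$. The following solutions of (16) all qualify.

| $\zeta$ | Solution of (16) | $\tau$ | Consequence |
|---|---|---|---|
| $1/K$ | $K=(1+q)^2$ | in $(16/25,1)$ | equality in (9) |
| $1$ | $K=r+(r+1)q$ | $1$ | equality in (10) |
| $2$ | $r\to2$ as $K\to\infty$ | in $(1,4/3)$ | $R=1-\Theta(1/\kappa)$, with $\kappa=rK$ |

In the second row $K\le2r+1$, so $\operatorname{cond}(B_0^{-1}H)=K\le\sqrt{2\kappa_H}+1$. Thus Corollary 4.5 is sharp to within $3/2$. The third row shows that the order in Theorem 4.3 is sharp for $m=1$.

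**Example 5.2** (no square-root law for two objectives). Let $r,K>1$ be arbitrary. In (13), take $\lambda^*=(\frac12,\frac12)$ and

$$
H_1=H_2=\begin{pmatrix}1&0&w\\0&rK&0\\w&0&2w^2\end{pmatrix},\qquad
w^2=3r^2K(1+rK),\qquad B_0=2rK\operatorname{Diag}(1,r,1).
$$

Use exact steps from a small $x_0$ with $d_0$ parallel to $(1,r^{-1/2},0)$.

Here $a(x)=e_3$, so $d_{k,3}=0$. The method minimizes a planar quadratic with Hessian $\operatorname{Diag}(1,rK)$. Monotonicity gives $\|x_k\|=O(\|x_0\|)$ and $\sum_k\eta_k=O(\|x_0\|^2)$.

Put $\xi_k=d_{k,2}/d_{k,1}$. While $|\xi_k|\le1$, we have $\beta_k^-\le rK$ and $\beta_k^+\ge3r^2K$. Hence $\|B_{k+1}-B_k\|\le\eta_k$ as long as $B_k$ is near $B_0$. Exactness gives $d_k^\top B_{k+1}d_{k+1}=0$, so

$$
\xi_k\xi_{k+1}=-b_1^{k+1}/b_2^{k+1},\qquad \xi_{k+2}/\xi_k=1+O(\eta_{k+1}).
$$

By induction, $|\xi_k|$ stays near $r^{-1/2}$ and $B_k=B_0+O(\|x_0\|^2)$. The iteration does not terminate, since $d_k$ is never an eigenvector of the preconditioned planar Hessian.

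As $x_0\to0$, the limit $B_\infty$ has condition number tending to $r$, and it reduces the planar condition number from $rK$ to $K+o(1)$. The trial step used in Corollary 4.5 gives $R\le(K-1)/(K+1)+o(1)$. Taking $r$ large and $K$ close to $1$ violates (9), (10), and the square-root law for the planar Hessian.

## 6. Conclusion and Future Work

The diagonal matrix of BB-DQN either becomes scalar or settles at a fixed nonscalar preconditioner. With one objective, clipping limits its benefit through the square-root law, and also prevents any loss in order relative to steepest descent. With two objectives neither limit survives. A nearly ideal diagonal can persist, and so can a diagonal that costs an extra factor of order $\kappa$.

Our rates are asymptotic and do not bound the initial phase of a run. The lower bound in Theorem 4.7 chooses $B_0$ and selects the steps within a prescribed part of the Wolfe interval. We have not proved it for $B_0=I$, for exact line search, or for a particular line search implementation. It would also be useful to know whether removing from $y_k$ its component along the differences of the active gradients restores the factor $1-c/\kappa$ for every $m$.
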